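# Exceptional Indices of Non-Standard Dispersion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labouriau obtained non-standard dispersion models (NSDMs) by perturbing the constant normalising function of a location-type proper dispersion model at a single value of the index parameter. We ask at which values of the index a given unit deviance admits such a perturbation.

For perturbations in $L^p(\mathbb R)$ with $1\le p\le2$ we give a complete answer. These values form a countable set, and every countable subset of $(0,\infty)$ arises from a regular real-analytic unit deviance. In particular, no NSDM obtained by the $L^2$ construction has a continuous normalising function. The exponent $2$ is sharp: we construct an NSDM whose normalising function is infinitely differentiable in the observation and the index, and whose perturbation is non-zero at every index and lies in $L^p(\mathbb R)$ for all $p>2$. This is impossible when the deviance grows faster than the logarithm, since the indices admitting a decaying perturbation then have Hausdorff dimension zero.

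## 1 Introduction

A dispersion model (DM) is specified by a unit deviance and a normalising function. The classical theory treats proper dispersion models (PDMs) and exponential dispersion models (EDMs), and Jørgensen (1997, p. 8) noted the shortage of examples outside these classes. Developing an idea of Cordeiro, Labouriau and Botter (2019), Labouriau (2020) constructed such non-standard dispersion models from deviances of the form $d(y-\mu)$. He adds to the constant normalising function a perturbation orthogonal to all translates of the kernel $e^{-\lambda d}$. One zero of the Fourier transform of the kernel gives a bounded perturbation, and a zero set of positive measure gives a square-integrable one.

In these models only one value of the index $\lambda$ is perturbed, so the likelihood is discontinuous in $\lambda$. It is natural to ask whether this can be avoided and, more generally, *at which set of indices a single unit deviance can be perturbed*. The indices cannot be treated separately, because all the kernels are powers of one function. We show that the possible sets for $L^2$ perturbations are exactly the countable ones (Theorem 7 and Corollary 8). For $L^p$ perturbations with $p>2$, all the indices can be perturbed at once, and smoothly (Theorem 9).

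For a fixed kernel, the existence of a perturbation is dual to the problem of Wiener (1932) on the closure of translates; see Lev and Olevskii (2011) for its history and for the difficulties beyond $L^1$ and $L^2$. We know of no earlier description of how the answer varies along the powers of a function. Two of our tools are borrowed. Kargaev (1982) and Kolountzakis and Lev (2016) produced spectral gaps by implicit function arguments, for sets and for tilings. Malliavin (1959) introduced the integral $\int e^{iuF}\,du$ to disprove spectral synthesis, and Kahane (1959) applied it to lacunary cosine series. What has to be added here is the simultaneous control of all the powers of a positive function, including the exclusion of every index outside a prescribed set.

Section 2 fixes the notation. Subsection 3.1 bounds the size of the sets of perturbable indices. Subsections 3.2 and 3.3 realise an arbitrary countable set, and Subsection 3.4 constructs the smooth NSDM. Section 4 contains examples and comments.

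## 2 A Brief Account of Location-Type Dispersion Models

Call $d:\mathbb R\to[0,\infty)$ *admissible* if it is continuous and even, vanishes at $0$ and nowhere else, tends to infinity as $|t|\to\infty$, and
$$K_\lambda=e^{-\lambda d}\in L^1(\mathbb R)\qquad\text{for all }\lambda>0 .$$
Then $d(y-\mu)$ is a unit deviance. It is *regular* if $d\in C^2$ and $d''(0)>0$. The deviances in the examples of Labouriau (2020) are admissible.

A DM generated by $d$ has Lebesgue densities $a(y;\lambda)K_\lambda(y-\mu)$, where the positive normalising function satisfies $a(\cdot\,;\lambda)*K_\lambda=1$. The model is a PDM if $a(y;\lambda)=a_0(\lambda)b(y)$. It is an EDM if $d(y-\mu)=y\,h_1(\mu)+h_2(\mu)+h_3(y)$ for some functions $h_i$. If it is neither, it is an NSDM.

The constant $\tilde a_\lambda=(\int K_\lambda)^{-1}$ is always a normalising function. A *perturbation at $\lambda$* is a real function $f$, not zero almost everywhere, with $f*K_\lambda=0$. If $f$ is bounded, then $\tilde a_\lambda+\varepsilon f$ is a normalising function at $\lambda$ for small $\varepsilon$. We define the sets of *exceptional indices*
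$$S_p(d)=\{\lambda>0:\text{ there is a perturbation at }\lambda\text{ in }L^p(\mathbb R)\},\qquad 1\le p\le\infty .$$
The set $S_*(d)$ is defined in the same way, with continuous perturbations tending to zero at infinity. The convolution of a perturbation with a Gaussian density is again a perturbation. We may therefore take perturbations to be bounded, and
$$S_1(d)\subseteq S_p(d)\subseteq S_q(d)\subseteq S_*(d)\subseteq S_\infty(d),\qquad 1\le p\le q<\infty. \tag{1}$$

Write $\nu$ for Lebesgue measure, $\hat g(\omega)=\int e^{-i\omega t}g(t)\,dt$, and
$$F(\lambda,\omega)=\hat K_\lambda(\omega),\qquad Z_\lambda=\{\omega\in\mathbb R:F(\lambda,\omega)=0\}.$$
The function $F$ is real, and even in $\omega$. If $f$ is bounded and $f*K_\lambda=0$, then
$$\operatorname{supp}\hat f\subseteq Z_\lambda \tag{2}$$
(Rudin, 1991, Theorem 9.3). We use four standard facts.

- **(Z1)** If $Z_\lambda$ contains an interval, then $\lambda\in S_1(d)$. Indeed, take $\hat f$ smooth, real, even and compactly supported in $Z_\lambda$.
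- **(Z2)** $\lambda\in S_2(d)$ if and only if $\nu(Z_\lambda)>0$ (Wiener, 1932; Labouriau, 2020, Subsection 3.4).
- **(Z3)** If $Z_\lambda$ has no accumulation point, then $\lambda\notin S_*(d)$.
- **(Z4)** $\lambda\in S_\infty(d)$ if and only if $Z_\lambda\ne\emptyset$. This follows from (2) and the perturbations $\cos\omega y$, $\omega\in Z_\lambda$.

To check (Z3), let $f$ be a perturbation tending to zero and let $\omega\in Z_\lambda$. Convolve $f$ with a Schwartz function whose transform is $1$ near $\omega$ and $0$ near the rest of $Z_\lambda$. The result is a polynomial times $e^{i\omega y}$ and tends to zero, so it vanishes. By (2), $\hat f$ has empty support, a contradiction.

Finite and empty sets count as countable. The letter $C$ denotes constants that may change from line to line.

## 3 The Problem of the Exceptional Indices

### 3.1 Restrictions on the Exceptional Indices

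The restrictions all come from analyticity in the index.

**Proposition 1.** *Let $d$ be admissible.*

*(i) For every $\omega$, the function $F(\cdot,\omega)$ is analytic on $(0,\infty)$ and not identically zero.*

*(ii) Let $d$ be regular. A DM generated by $d$ is an NSDM whenever, for some $\lambda$, the function $a(\cdot\,;\lambda)$ is bounded and not almost everywhere constant.*

*Proof.* (i) The integral defining $F$ is holomorphic for $\operatorname{Re}\lambda>0$. Given $\delta>0$, put $m=\inf_{|t|\ge\delta}d(t)>0$. For $\lambda\ge1$,
$$\int_{|t|\ge\delta}K_\lambda\le e^{-(\lambda-1)m}\int K_1,\qquad \int K_\lambda\ge e^{-\lambda m/2}\,\nu\{d<m/2\}.$$
So the densities $\tilde a_\lambda K_\lambda$ concentrate at $0$ as $\lambda\to\infty$, and $\tilde a_\lambda F(\lambda,\omega)\to1$.

(ii) If $a=a_0b$, then $b$ is bounded and $b*K_\lambda$ is constant for every $\lambda$. By (2), the transform of $b(\cdot+h)-b$ is supported in $\bigcap_\lambda Z_\lambda$, which is empty by (i). As $h$ is arbitrary, $b$ is almost everywhere constant, contrary to the hypothesis. If the model is an EDM, then $d(y-\mu)-d(y)$ is affine in $y$, so $d''$ is constant. The kernels are then Gaussian, and (Z4) gives a contradiction. ∎

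**Proposition 2.** *For every admissible $d$, the set $S_2(d)$ is countable.*

*Proof.* By (Z2), it suffices to show that only finitely many $\lambda\in[1/n,n]$ satisfy $\nu(Z_\lambda\cap[-n,n])\ge1/n$. Suppose that distinct $\lambda_1,\lambda_2,\dots$ do. Then $\limsup_k(Z_{\lambda_k}\cap[-n,n])$ has measure at least $1/n$. For $\omega$ in this set, $F(\cdot,\omega)$ has infinitely many zeros in $[1/n,n]$, contradicting Proposition 1. ∎

The next result needs the growth condition
$$d(t)/\log t\longrightarrow\infty\qquad(t\to\infty). \tag{3}$$
It holds for every admissible $d$ that is non-decreasing on $(0,\infty)$, since then $tK_\lambda(t)\le\int K_\lambda$ for all $t,\lambda>0$.

**Proposition 3.** *If $d$ is admissible and satisfies (3), then $S_*(d)$ has Hausdorff dimension zero.*

*Proof.* We use a covering argument of Morse–Sard type. By (3), $F$ is infinitely differentiable. Call $(\lambda,\omega)$ *flat* if $\partial_\omega^kF(\lambda,\omega)=0$ for all $k\ge0$. By (Z3) and Rolle's theorem, each $\lambda\in S_*(d)$ is the first coordinate of a flat point. By Proposition 1, the flat points are covered by countably many compact rectangles $I\times I'$, on each of which $|\partial_\lambda^mF|\ge c$ for some $m\ge1$ and $c>0$. Fix one such rectangle.

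Let $\omega\in I'$, and suppose that $|F(\cdot,\omega)|\le\eta$ at $m+1$ points of $I$ with mutual distances at least $\rho$. Their divided difference gives $c/m!\le(m+1)\eta\rho^{-m}$. Hence $\{\lambda\in I:|F(\lambda,\omega)|\le\eta\}$ is covered by $m$ intervals of length $C\eta^{1/m}$.

Take a grid of mesh $\delta$ in $I'$ and an integer $k$. If $(\lambda,\omega)$ is flat, Taylor's formula gives $|F(\lambda,\omega')|\le C_k\delta^k$ at the nearest grid point $\omega'$. The first coordinates of the flat points in the rectangle are thus covered by $O(1/\delta)$ intervals of length $O(\delta^{k/m})$. Their dimension is at most $m/k$, and $k$ is arbitrary. ∎

**Corollary 4.** *Let $d$ be admissible and let $a$ be a normalising function, continuous in $(y,\lambda)$. If $a(\cdot\,;\lambda)-\tilde a_\lambda\in L^2(\mathbb R)$ for all $\lambda$, then $a(y;\lambda)\equiv\tilde a_\lambda$. Under (3), the same conclusion holds if each $a(\cdot\,;\lambda)-\tilde a_\lambda$ tends to zero at infinity or lies in some $L^p(\mathbb R)$, $1\le p<\infty$.*

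*Proof.* By (1) and Propositions 2 and 3, the equality holds for a dense set of indices. Both sides are continuous. ∎

### 3.2 Generation of Kernels with Prescribed Spectral Gaps

We now prepare the converse of Proposition 2. It rests on two small modifications of a deviance. The first creates an interval of zeros at a new index, and the second removes degenerate zeros elsewhere. Both preserve the intervals created before.

A *growth function* is a continuous even function $\phi$, concave and non-decreasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi(t)/\log t\to\infty$. It satisfies $\phi(t+x)\le\phi(t)+\phi(x)$, and $\phi(\delta t)\ge\delta\phi(t)$ for $0<\delta\le1$. In this subsection we fix a growth function with
$$\int_1^\infty\frac{\phi(t)}{t^2}\,dt<\infty, \tag{4}$$
for instance $\phi(t)=|t|^{1/2}$.

**A cut-off function.** We use the product of Ingham (1934). By (4), there are positive integers $n_k$ and an integer $k_0$ such that $n_k/\phi(2^{k+1})\to\infty$ and $e\sum_{k\ge k_0}n_k2^{-k}\le1/2$. Define the even entire function
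$$\psi(z)=\frac{\sin(3z/2)}{\pi z}\prod_{k\ge k_0}\left\{\frac{\sin(e2^{-k}z)}{e2^{-k}z}\right\}^{n_k}.$$
The product is the characteristic function of a distribution on $[-1/2,1/2]$. Hence $\hat\psi=1$ on $[-1,1]$ and $\hat\psi=0$ outside $[-2,2]$. The inequality $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$ gives $|\psi(t+is)|\le Ce^{2|s|-n_k}$ for $2^k\le|t|\le2^{k+1}$, $k\ge k_0$. Thus
$$|\psi(t+is)|\le C_\kappa\, e^{2|s|-\kappa\phi(t)}\qquad\text{for every }\kappa>0. \tag{5}$$

**A class of exponents.** Let $X$ be the Banach space of bounded continuous even real functions on $\mathbb R$, with norm $\|\cdot\|_\infty$. Let $\mathcal E$ consist of the members of $X$ that extend to entire functions bounded on $|\operatorname{Im}z|\le1$. By Gaussian convolution, every uniformly continuous member of $X$ is a uniform limit of members of $\mathcal E$. Put $\|h\|_*=\sup_{|\operatorname{Im}z|\le1/2}|h(z)|$.

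Let $\tilde\phi$ be the convolution of $\phi$ with the standard normal density. It is entire, and $\tilde\phi(t+is)-\phi(t)$ is bounded for $|s|\le1$ by subadditivity. Set
$$r(z)=\frac{z^2}{4+z^2},\qquad D_0=\tilde\phi+r,\qquad\mathcal D=D_0+\mathcal E .$$
The poles of $r$ at $\pm2i$ will be used in Proposition 6. For $D\in D_0+X$, let $F_D(\lambda,\cdot)$ be the Fourier transform of $e^{-\lambda D}$, and put
$$T_D=(F_D,\ \partial_\omega F_D,\ \partial^2_\omega F_D).$$
Since $\phi(t)/\log t\to\infty$, the map $(\lambda,\omega,h)\mapsto T_{D_0+h}(\lambda,\omega)$ is $C^1$ on $(0,\infty)\times\mathbb R\times X$.

**Bands.** A *band* is a triple $(\lambda_j,\omega_j,E_j)$ with $\lambda_j>0$, $\omega_j>2$ and $E_j\in\tilde\phi+\mathcal E$. For a band, put
$$\Gamma_j=\{\lambda_j\}\times[\omega_j-2,\omega_j+2],\qquad\|g\|_j=\sup_{t\in\mathbb R}|g(t)|e^{\lambda_j\phi(t)} .$$
Let $Y_j$ be the real Banach space of continuous $g:\mathbb R\to\mathbb C$ with $\|g\|_j<\infty$, $g(-t)=\overline{g(t)}$, and $\hat g=0$ outside $[-2,2]$. Such a function satisfies $g=2\psi(2\,\cdot)*g$. By (5), it is entire, with $|g(t+is)|\le C\|g\|_je^{-\lambda_j\phi(t)}$ for $|s|\le1$.

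For $g\in Y_j$, and for continuous even real $G$ with $\|G\|_j<\infty$, define
$$H_jg(z)=e^{\lambda_jE_j(z)}\{e^{i\omega_jz}g(z)+e^{-i\omega_jz}g(-z)\},\qquad Q_jG=\psi*(e^{-i\omega_j\,\cdot}\,G).$$
Then $H_jg\in\mathcal E$, $Q_jG\in Y_j$, and
$$|H_jg(t+is)|\le Ce^{\omega_j|s|}\|g\|_j\quad(|s|\le1),\qquad\|Q_jG\|_j\le C'\|G\|_j. \tag{6}$$
Here $C$ depends only on $(\lambda_j,E_j)$, and $C'$ only on $\lambda_j$. Moreover,
$$\widehat{Q_jG}(\xi)=\hat\psi(\xi)\hat G(\omega_j+\xi),\qquad Q_j(e^{-\lambda_jE_j}H_jg)=\psi*g. \tag{7}$$
The second identity holds because the transform of $e^{-2i\omega_jt}g(-t)$ vanishes on $[-2,2]$.

Consider $n$ bands with distinct $\lambda_j$. Put $Y=Y_1\times\dots\times Y_n$ and $Hg=\sum_jH_jg_j$. Define a $C^1$ map $\mathcal N:(D_0+X)\times Y\to Y$ by
$$\mathcal N_j(D,g)=g_j-\psi*g_j-\lambda_j^{-1}Q_j\big(e^{-\lambda_j(D+Hg)}\big).$$
Since $\hat\psi=1$ on $[-1,1]$,
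$$\widehat{\mathcal N_j(D,g)}(\xi)=-\lambda_j^{-1}F_{D+Hg}(\lambda_j,\omega_j+\xi),\qquad|\xi|\le1. \tag{8}$$
The derivative of $\mathcal N(D,\cdot)$ at $g$ is $L_{D+Hg}$, where
$$(L_Dg)_j=g_j-\psi*g_j+Q_j(e^{-\lambda_jD}Hg).$$
By (6), for $h\in X$ with $\|h\|_\infty\le1$,
$$\|L_{D+h}-L_D\|\le C\|h\|_\infty, \tag{9}$$
where $C$ does not depend on $\omega_1,\dots,\omega_n$.

We say that $D\in\mathcal D$ is *adapted* to the bands if $L_D$ is invertible and $F_D(\lambda_j,\cdot)=0$ on $[\omega_j-1,\omega_j+1]$ for each $j$. Every $D\in\mathcal D$ is adapted to the empty family.

**Proposition 5.** *Let $D$ be adapted to $n-1$ bands, let $\lambda_n>0$ differ from $\lambda_1,\dots,\lambda_{n-1}$, and let $\varepsilon>0$. There is $E_n$ such that, for every sufficiently large $\omega_n$, some $D'\in\mathcal D$ with $\|D'-D\|_*<\varepsilon$ is adapted to all $n$ bands.*

*Proof.* By (7), the $(n,n)$ block of $L_D$ is
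$$g\longmapsto g+Q_n\big(\{e^{-\lambda_n(D-E_n)}-1\}\,e^{-\lambda_nE_n}H_ng\big),$$
and $|e^{-\lambda_nE_n}H_ng|\le2|g|$ on $\mathbb R$. By approximating $r$ uniformly by a member of $\mathcal E$, we can make $\|D-E_n\|_\infty$ as small as we wish. Fix $E_n$ so that this block is within $1/2$ of the identity for all $\omega_n>2$. The constants below do not depend on $\omega_n$.

Suppose that $A$ is holomorphic on the closed strip $|s|\le1$, with $|A(x+is)|\le Me^{-\lambda_j\phi(x)}$. Shifting the line of integration to $s=\pm1$ and using (5) gives
$$\|\psi*(e^{\pm i\omega_n\,\cdot}A)\|_j\le CMe^{-\omega_n}.$$
Apply this with $j=n$ to $A=e^{-\lambda_nD}$ and to $A=e^{-\lambda_nD}H_kg_k$, $k<n$. Apply it with $j<n$ to
$$A(z)=e^{-i\omega_jz-\lambda_jD(z)+\lambda_nE_n(z)}g_n(\pm z).$$
It follows that $\mathcal N_n(D,0)$, and the off-diagonal blocks in the last row and the last column of $L_D$, have norm $O(e^{-\omega_n})$. The block belonging to the first $n-1$ bands is invertible and does not depend on $\omega_n$. So, for large $\omega_n$, the operator $L_D$ is invertible and $\|L_D^{-1}\|\le C$.

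Let $b=(0,\dots,0,\mathcal N_n(D,0))$. By (6) and (9), the map
$$g\longmapsto g-L_D^{-1}\{\mathcal N(D,g)-\mathcal N(D,0)+b\}$$
has Lipschitz constant at most $1/2$ on a ball about $0$ of fixed radius. It moves $0$ by $O(e^{-\omega_n})$. For large $\omega_n$ it therefore has a fixed point $g$ of norm $O(e^{-\omega_n})$.

At this point $\mathcal N_n(D,g)=0$, and $\mathcal N_j(D,g)=\mathcal N_j(D,0)$ for $j<n$. By (8), $D'=D+Hg$ has the $n$ required intervals of zeros. By (6), $\|D'-D\|_*=O(e^{-\omega_n/2})$. By (9), $L_{D'}$ is invertible for large $\omega_n$. ∎

**Proposition 6.** *Let $D$ be adapted to $n\ge0$ bands, let $\Sigma\subset(0,\infty)^2$ be compact and disjoint from $\Gamma_1,\dots,\Gamma_n$, and let $\varepsilon>0$. There is $D'$ adapted to the same bands such that $\|D'-D\|_*<\varepsilon$ and $T_{D'}\neq0$ at every point of $\Sigma$.*

*Proof.* For small $u\in X$, the implicit function theorem gives a $C^1$ solution $g(u)$ of
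$$\mathcal N(D+u,g(u))=\mathcal N(D,0),\qquad g(0)=0 .$$
Put $D_u=D+u+Hg(u)$. By (8) and (9), $D_u$ is adapted when $u\in\mathcal E$ is small. The derivative of $u\mapsto D_u$ at $0$ is $v\mapsto v-HL_D^{-1}Bv$, where $(Bv)_j=Q_j(e^{-\lambda_jD}v)$.

Fix $(\lambda,\omega)\in\Sigma$. We claim that the derivative of $u\mapsto T_{D_u}(\lambda,\omega)$ at $0$ maps $\mathcal E$ onto $\mathbb R^3$. Otherwise there is a non-zero real function
$$q(t)=\alpha_0\cos\omega t+\alpha_1t\sin\omega t+\alpha_2t^2\cos\omega t$$
such that, for all $v\in\mathcal E$,
$$\int q\,e^{-\lambda D}v=\sum_{j=1}^n\ell_j\big(Q_j(e^{-\lambda_jD}v)\big). \tag{10}$$
Here the $\ell_j$ are the components of the bounded functional $g\mapsto\int q\,e^{-\lambda D}HL_D^{-1}g$ on $Y$. Both sides of (10) are continuous on $X$, so (10) holds also for compactly supported $v\in X$.

Extend $\ell_j$ complex-linearly to $Y_j\oplus iY_j$, which is the space defined like $Y_j$ without the symmetry condition. By (5), $x\mapsto\psi(\cdot-x)$ is an entire function with values in this space, of norm at most $Ce^{\lambda_j\phi(x)}$ for real $x$. Let $q_j$ be the even part of the entire function $e^{-i\omega_jx}\ell_j(\psi(\cdot-x))$. Writing $Q_jG$ as a vector-valued integral, we obtain
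$$\ell_j(Q_jG)=\int G\,q_j\qquad\text{whenever }\int|G|e^{\lambda_j\phi}<\infty. \tag{11}$$
Hence (10) implies
$$q\,e^{-\lambda D}=\sum_{j=1}^nq_j\,e^{-\lambda_jD} \tag{12}$$
on $\mathbb R$, and therefore on $\mathbb C\setminus\{\pm2i\}$.

As $s\downarrow2$ we have $D(is)=(s-2)^{-1}+O(1)$, whereas a non-zero entire function vanishes at $2i$ to finite order at most. In a finite sum of functions $e^{-\kappa D}$ with distinct real $\kappa$ and non-zero entire coefficients, the term with the least $\kappa$ thus dominates along this ray. Such a sum cannot vanish identically. So (12) forces $\lambda=\lambda_j$ and $q=q_j$ for some $j$.

Since $(\lambda,\omega)\notin\Gamma_j$, neither $\omega$ nor $-\omega$ lies in $[\omega_j-2,\omega_j+2]$. Take $G(t)=\psi(\delta t)^2q(t)$, to which (11) applies by (5). Its transform is supported within $4\delta$ of $\pm\omega$, so $Q_jG=0$ for small $\delta$ by (7). Then (11) gives $\int\psi(\delta t)^2q(t)^2\,dt=0$, which is false. This proves the claim.

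We finish with the usual transversality argument. By the claim and compactness, there are $v_1,\dots,v_m\in\mathcal E$ such that, with $u(\sigma)=\sum_i\sigma_iv_i$, the map
$$(\lambda,\omega,\sigma)\longmapsto T_{D_{u(\sigma)}}(\lambda,\omega)\in\mathbb R^3$$
is a $C^1$ submersion on a neighbourhood of $\Sigma\times\{0\}$ in $\mathbb R^{2+m}$. Its zero set there is a $C^1$ manifold of dimension $m-1$, whose projection to $\mathbb R^m$ has measure zero. Take $D'=D_{u(\sigma)}$ for a sufficiently small $\sigma$ outside this projection. ∎

### 3.3 Construction of Unit Deviances with Given Exceptional Indices

**Theorem 7.** *Let $\phi$ be a growth function satisfying (4), and let $S\subset(0,\infty)$ be countable. There is a regular, real-analytic, admissible $d$, with $d-\phi$ bounded, such that $Z_\lambda$ contains an interval for every $\lambda\in S$ and has no accumulation point for every $\lambda\notin S$. Consequently,*
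$$S_p(d)=S_*(d)=S\qquad\text{for all }1\le p<\infty .$$

*Proof.* List $S$ without repetition as $\lambda_1,\lambda_2,\dots$. We start from $D_0$ and a number $\varepsilon_0>0$ specified below. Stage $n\ge1$ turns $D_{n-1}$ into $D_n$ as follows.

1. If $S$ has an $n$th element, add a band with index $\lambda_n$ and $\omega_n>n+2$, using Proposition 5.
2. Let $\Sigma_n$ be the set of points of $[1/n,n]^2$ at distance at least $1/n$ from all the segments $\Gamma_j$ chosen so far. Apply Proposition 6 to $\Sigma_n$, and call the result $D_n$.
3. Choose $0<\varepsilon_n\le\varepsilon_{n-1}/2$ such that $T_{D_n+h}\ne0$ on $\Sigma_n$ whenever $h\in X$ and $\|h\|_\infty\le\varepsilon_n$.

We make the changes in the first two steps so small that $\|D_n-D_{n-1}\|_*\le\varepsilon_{n-1}/2$. Then $D_n$ converges to a function $D_\infty$, holomorphic for $|\operatorname{Im}z|<1/2$, and $\|D_\infty-D_n\|_*\le\varepsilon_n$ for all $n\ge0$. Put $d=D_\infty-D_\infty(0)$. Subtracting the constant does not change the zeros of the Fourier transforms.

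The function $h=D_\infty-D_0$ is even, so Cauchy's estimates give $|h(t)-h(0)|\le C\varepsilon_0\min(t^2,1)$ with an absolute constant $C$. Choose $\varepsilon_0$ so that this bound is at most $r(t)/2$. Since $\phi$ is non-decreasing in $|t|$, we have $\tilde\phi(t)\ge\tilde\phi(0)$. Thus $d\ge r/2$. As $d-\phi$ is bounded, $d$ is admissible and regular.

The identities $F_{D_n}(\lambda_j,\cdot)=0$ on $[\omega_j-1,\omega_j+1]$ pass to the limit, so each $Z_{\lambda_j}$ contains an interval.

Now let $\lambda\notin S$ and $\omega>0$. Only finitely many segments $\Gamma_j$ meet a bounded set, so $(\lambda,\omega)$ is at a positive distance from their union. It therefore lies in some $\Sigma_n$, and $T_{D_\infty}(\lambda,\omega)\ne0$. By Rolle's theorem, $\omega$ is not an accumulation point of $Z_\lambda$. Since $Z_\lambda$ is closed, symmetric and does not contain $0$, it has no accumulation point. The last assertion follows from (1), (Z1) and (Z3). ∎

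Together with (1) and Proposition 2, this answers our question for $p\le2$.

**Corollary 8.** *Let $1\le p\le2$. A subset of $(0,\infty)$ equals $S_p(d)$ for some admissible $d$ if and only if it is countable.*

The growth restriction (4) cannot be relaxed. A theorem of Beurling (Koosis, 1988, Chapter VII.B) states that a finite complex measure $m$ is zero if $\hat m$ vanishes on a set of positive measure and
$$\int_1^\infty x^{-2}\log|m|([x,\infty))\,dx=-\infty .$$
If $d-\phi$ is bounded below, then $\int_x^\infty K_\lambda\le Ce^{-\lambda\phi(x)/2}$. Hence $S_2(d)$ is empty when the integral in (4) diverges. For a given growth function, the deviances $d=\phi+O(1)$ therefore realise either every countable set as $S_2(d)$, or only the empty set.

### 3.4 An $L^p$ Construction of Smooth Non-Standard Dispersion Models

We show next that Proposition 2 fails for every $p>2$, and that (3) cannot be dropped from Proposition 3. Formally, the perturbation will be the Fourier transform of $e^{-\omega^4}\delta(F(\lambda,\omega))$, with $\delta$ the Dirac mass, as in Malliavin (1959). We must make it decay, and keep it non-zero, for all $\lambda$ at once.

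**Theorem 9.** *There are a regular, real-analytic, admissible $d$ and a positive $C^\infty$ function $a$ on $\mathbb R\times(0,\infty)$ that define an NSDM with the following property. For every $\lambda>0$, the function $a(\cdot\,;\lambda)-\tilde a_\lambda$ is non-zero, tends to zero at infinity, and lies in $L^p(\mathbb R)$ for all $p>2$. In particular, $S_p(d)=(0,\infty)$ for all $p>2$.*

*Proof.* Let $c_n=c\,e^{-\sqrt n}$ with $c>0$. For positive numbers $t_n$ to be chosen, put
$$W_N(t)=e^{-t^2-t^4}+\sum_{n=1}^Nc_n\{e^{-(t-t_n)^2}+e^{-(t+t_n)^2}\},\qquad W=\lim_{N\to\infty}W_N .$$
The function $W$ is entire. On $\mathbb R$ it is positive and tends to zero at infinity. Since $\sum c_n^\lambda<\infty$, we have $W^\lambda\in L^1(\mathbb R)$ for all $\lambda>0$.

The even function $h=W-W_0$ satisfies $|h(t)-h(0)|\le Cc\min(t^2,1)$, whatever the $t_n$. Also $1-W_0(t)\ge(1-e^{-1})\min(t^2,1)$. We can therefore fix $c$, independently of the $t_n$, so that $W\le2$ and $d=-\log\{W/W(0)\}$ is admissible and regular.

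Let $F_N(\lambda,\cdot)$ and $F_\infty(\lambda,\cdot)$ be the Fourier transforms of $W_N^\lambda$ and $W^\lambda$, and put
$$A_n(\lambda,\omega)=2c_n^\lambda\sqrt{\pi/\lambda}\;e^{-\omega^2/(4\lambda)} .$$
We use the Bessel functions $J_k$, for which $e^{ix\cos\theta}=\sum_{k\in\mathbb Z}i^kJ_k(x)e^{ik\theta}$. On $\mathbb R$ they satisfy $|J_k|\le1$, $|J_k'|\le1$ and $|J_k(x)|\le|x|^{|k|}/|k|!$. Moreover,
$$\gamma=\sup_{|x|\ge1}\sup_k|J_k(x)|<1 .$$
Indeed, $|J_k|\le2^{-1/2}$ for $k\neq0$ by Parseval's identity, while $|J_0(x)|<1$ for $x\ne0$ and $J_0(x)=O(|x|^{-1/2})$.

For real $u,y$ and a finitely supported integer sequence $\mathbf k=(k_n)_{n>N}$, define
$$\Phi_N(u,\lambda,y,\mathbf k)=\int e^{-\omega^4+iy\omega+iuF_N(\lambda,\omega)}\prod_{n>N}J_{k_n}\big(uA_n(\lambda,\omega)\big)\,d\omega,$$
$$\Psi_N(u,\lambda)=\sup_{y,\mathbf k}|\Phi_N(u,\lambda,y,\mathbf k)|,\qquad m_N(\lambda)=\int\Phi_N(u,\lambda,0,\mathbf 0)\,du .$$
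These quantities depend only on $t_1,\dots,t_N$, and $\Psi_N\le\int e^{-\omega^4}d\omega$. Below, $I$ is an arbitrary compact subinterval of $(0,\infty)$.

*Step 1: a bound independent of the $t_n$.* Let $\lambda\in I$ and $\ell=\log|u|\ge0$. For $|\omega|\le\ell^{1/3}$ and $n\le\ell^{3/2}$,
$$\log(|u|A_n)\ge\ell-C_I(1+\ell^{3/4}),$$
which is positive for large $\ell$. If $N\le\ell+1$, the Bessel product then has modulus at most $\gamma^{\ell^{3/2}-\ell-2}$ for these $\omega$. The other $\omega$ contribute $O(e^{-\ell^{4/3}})$ to the integral. Hence
$$\Psi_N(u,\lambda)\le C_I\exp\{-(\log|u|)^{4/3}\},\qquad\lambda\in I,\ |u|\ge1, \tag{13}$$
provided that $N\le1+\log|u|$. This estimate bounds the integral of the modulus of the integrand. So $m_N$ is continuous and is given by an absolutely convergent double integral.

*Step 2: each $F_N(\lambda,\cdot)$ has a real zero.* Otherwise it is positive, and $\{W_N/W_N(0)\}^\lambda$ is the characteristic function of a symmetric random variable $\xi$. For real $s$,
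$$W_N(is)=e^{s^2-s^4}+2e^{s^2}\sum_{n\le N}c_ne^{-t_n^2}\cos(2t_ns).$$
The cosine sum is almost periodic with mean zero, so it is non-positive at some $s>1$. There $W_N(is)<1\le W_N(0)$. Hence there is $s_0>0$ such that $W_N(is)>0$ for $|s|\le s_0$ and $W_N(is_0)<W_N(0)$.

A characteristic function that continues analytically along a segment $[-is_0,is_0]$ is given there by its Fourier integral (Lukacs, 1970, Theorem 7.1.1). We obtain $\mathbb E\cosh(s_0\xi)=\{W_N(is_0)/W_N(0)\}^\lambda<1$, which is impossible.

*Step 3: $m_N(\lambda)>0$.* Let $\theta_n$ be independent and uniform on $[0,2\pi]$. The variable $\sum_{n>N}A_n\cos\theta_n$ has the integrable characteristic function $\prod_{n>N}J_0(uA_n)$, and so a continuous even density $\rho_\omega$. By Fourier inversion,
$$m_N(\lambda)=2\pi\int e^{-\omega^4}\rho_\omega\big(F_N(\lambda,\omega)\big)\,d\omega .$$
The first summand has density at least $1/(\pi A_{N+1})$ on $(-A_{N+1},A_{N+1})$. The sum of the others has modulus less than $A_{N+1}/2$ with positive probability, because $\sum A_n<\infty$. Thus $\rho_\omega(x)>0$ for $|x|<A_{N+1}/2$. The integrand is non-negative, and it is positive near the zero found in Step 2.

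*Step 4: adding a distant pair of terms.* Fix $t_1,\dots,t_N$ and let $\tau=t_{N+1}\to\infty$. For $0\le x,x'\le2$ and $\lambda\in I$,
$$|(x+x')^\lambda-x^\lambda-x'^\lambda|\le C_I\min(x,x')^{\beta},\qquad\beta=\min(1,\min I).$$
Applying this twice and using dominated convergence, we get
$$F_{N+1}=F_N+A_{N+1}\cos\tau\omega+o(1),$$
uniformly in $\omega\in\mathbb R$ and $\lambda\in I$. The Bessel expansion then gives
$$\Phi_{N+1}(u,\lambda,y,\mathbf k)=\sum_{k\in\mathbb Z}i^k\,\Phi_N\big(u,\lambda,y+k\tau,(k,\mathbf k)\big)+o(1),$$
uniformly for bounded $u$, for $\lambda\in I$, and for all $y$ and $\mathbf k$.

The $k$th term is at most $C^{|k|+1}/|k|!$ in modulus. It is also at most $C/|y+k\tau|$. This follows by integration by parts, since $\partial_\omega F_N$ is bounded and the Bessel product is Lipschitz in $\omega$ with constant $|u|\sum_n\sup_\omega|\partial_\omega A_n|$. At most one $k$ satisfies $|y+k\tau|<\tau/2$, and the two bounds show that the other terms have sum $o(1)$. With the same uniformity, therefore,
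$$\Psi_{N+1}\le\Psi_N+o(1),\qquad\Phi_{N+1}(u,\lambda,0,\mathbf 0)=\Phi_N(u,\lambda,0,\mathbf 0)+o(1).$$
Using Step 1 for large $|u|$, we conclude also that $m_{N+1}\to m_N$ uniformly on $I$.

*Step 5: choice of the $t_n$.* By Steps 3 and 4, we can choose $t_1,t_2,\dots$ successively so that, for $1/(N+1)\le\lambda\le N+1$ and $|u|\le e^N$,
$$\Psi_{N+1}(u,\lambda)\le\Psi_N(u,\lambda)+e^{-N^2},\qquad m_{N+1}(\lambda)\ge(1-2^{-N-1})\,m_N(\lambda). \tag{14}$$
Let $\lambda\in I$, let $|u|$ be large, and put $N_0=\lceil\log|u|\rceil$. For $N>N_0$, (14) gives $\Psi_N\le\Psi_{N_0}+\sum_{n\ge N_0}e^{-n^2}$. Hence (13) holds for all $N$, with a larger constant.

As $N\to\infty$, $\Phi_N(u,\lambda,y,\mathbf 0)$ converges to
$$\Phi(u,\lambda,y)=\int e^{-\omega^4+iy\omega+iuF_\infty(\lambda,\omega)}\,d\omega .$$
Thus $\sup_y|\Phi|$ satisfies the bound in (13), and decays faster than every power of $|u|$. Define
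$$f(y;\lambda)=\int\Phi(u,\lambda,y)\,du .$$
By dominated convergence, Step 3 and (14), $f(0;\lambda)=\lim_Nm_N(\lambda)>0$ for every $\lambda>0$.

*Step 6: properties of $f$.* Convolution in $y$ gives $W^\lambda*\Phi=-i\,\partial_u\Phi$. Integrating in $u$ yields $W^\lambda*f(\cdot\,;\lambda)=0$, and so $K_\lambda*f(\cdot\,;\lambda)=0$. Inserting the factor $e^{-\varepsilon u^2}$ in the definition of $f$ shows that
$$f(y;\lambda)=\lim_{\varepsilon\downarrow0}\sqrt{\pi/\varepsilon}\int\cos(y\omega)\,e^{-\omega^4-F_\infty(\lambda,\omega)^2/(4\varepsilon)}\,d\omega .$$
Hence $f$ is real and $|f(y;\lambda)|\le f(0;\lambda)$.

By Plancherel's theorem, $\|\Phi(u,\lambda,\cdot)\|_2$ does not depend on $u$. For $p>2$ it follows that
$$\|f(\cdot\,;\lambda)\|_p\le\int\|\Phi(u,\lambda,\cdot)\|_p\,du\le C\int\|\Phi(u,\lambda,\cdot)\|_\infty^{1-2/p}\,du<\infty .$$
The Riemann–Lebesgue lemma and dominated convergence give $f(y;\lambda)\to0$ as $|y|\to\infty$.

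Each $\partial_\lambda^kF_\infty$ is bounded on $I\times\mathbb R$, since $|\partial_\lambda^kF_\infty|\le\int|\log W|^kW^\lambda$. On a compact rectangle in the variables $(\lambda,y)$, the $C^k$ norm of $\Phi(u,\cdot,\cdot)$ is therefore $O((1+|u|)^k)$. The interpolation inequality $\|\Phi\|_{C^k}^2\le C\|\Phi\|_{C^0}\|\Phi\|_{C^{2k}}$ shows that these norms are in fact integrable in $u$. So $f$ is $C^\infty$.

Finally, put
$$a(y;\lambda)=\tilde a_\lambda\left\{1+\frac{f(y;\lambda)}{2f(0;\lambda)}\right\}.$$
This is a positive $C^\infty$ normalising function with the stated properties. The model is an NSDM by Proposition 1(ii). ∎

## 4 Discussion and Examples

Take $\phi(t)=|t|^{1/2}$ and let $S$ be the set of positive rationals. Theorem 7 gives a real-analytic unit deviance $d(t)=|t|^{1/2}+O(1)$ for which the translates of $e^{-\lambda d}$ span $L^2(\mathbb R)$ exactly when $\lambda$ is irrational. At each rational index there is an infinite-dimensional space of Schwartz perturbations. At each irrational index no perturbation even tends to zero. Taking $S=\{1\}$ instead gives a deviance for which the $L^2$ construction works at exactly one index.

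The kernel $K$ in Subsection 3.4 of Labouriau (2020) has a compactly supported Fourier transform. So do its integer powers, and hence every positive integer is exceptional for that deviance. Since $K$ decays faster than any power, (3) holds. By Corollary 4, the PDM is the only model generated by that deviance whose normalising function is continuous and tends to $\tilde a_\lambda$ as $|y|\to\infty$.

Bounded perturbations behave differently, as two classical facts show. First, $e^{-t^4}$ is not a characteristic function, so its Fourier transform has a real zero $\omega_0$. By scaling,
$$a(y;\lambda)=\tilde a_\lambda\{1+\tfrac12\cos(\omega_0\lambda^{1/4}y)\}$$
is a smooth normalising function for $d(t)=t^4$. Some decay hypothesis is thus needed in Corollary 4.

Second, $S_\infty(d)$ is empty if $e^{-d}$ is an infinitely divisible characteristic function, and otherwise it contains an interval $(0,\lambda_0)$. This is essentially contained in Schoenberg (1938) and Sharpe (1969), and the argument is short. If $Z_\lambda$ is empty along a sequence of indices tending to zero, the corresponding kernels are characteristic functions. Every $K_\lambda$ is a limit of their integer powers, so $e^{-d}$ is infinitely divisible. Conversely, in the infinitely divisible case $F\ge0$, and
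$$2\pi F(\lambda,\cdot)=F(s,\cdot)*F(\lambda-s,\cdot),\qquad0<s<\lambda .$$
A zero $F(\lambda,\omega)=0$ would force $F(s,\omega)=0$ for all $s<\lambda$, contradicting Proposition 1.

We have not characterised the sets $S_p(d)$ for $2<p<\infty$. By Theorems 7 and 9 they include all countable sets and the whole half-line, and under (3) they have dimension zero. We do not know whether they can be uncountable under (3).
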